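# Size-independent information recovery from weight contracting noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum devices are usually characterised by error rates per qubit, whereas the quantities extracted from them are expectation values of observables with many terms. We ask whether the former control the latter for weight contracting channels, a class introduced by Chen, Yu, Zhu and Wang for information recovery. We show that a weight contracting channel with single-qubit error rate $\eta$ changes every $k$-local observable by at most a fraction $C_k\sqrt\eta$ of its operator norm, whatever the number $n$ of qubits. The noise may be coherent, non-unital and correlated, and the observable need not have bounded degree. The proof rests on a rigidity theorem for pure product states. Below a constant error rate, we obtain a recovery algorithm whose sample complexity is independent of $n$, where the previous bound was $\mathcal O(n^{2k}\log n)$. Its probe states are chosen from measurements of the noisy state. If the channel must instead be calibrated in advance, we prove that the optimal cost is $\Theta(n^k/\epsilon^2)$. Finally, without weight contraction, noise with arbitrarily small single-qubit error rates can erase a 3-local observable.

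## I. Introduction

Noise limits what can be learnt from present quantum computers. The information sought is usually an expectation value $\operatorname{tr}(O\sigma)$, but the device supplies a corrupted state $\mathcal E(\sigma)$ in place of $\sigma$. Information recovery is the task of estimating the ideal value from copies of the corrupted state. Zhao et al. [1] determined when this is possible for a known channel $\mathcal E$.

Chen, Yu, Zhu and Wang [2] treated unknown channels by means of classical shadows [3, 4]. For Pauli noise and bounded-degree $k$-local observables, their algorithm uses the channel $\mathcal O(\log n/\epsilon^2)$ times. They also identified a much larger class to which the method applies, the *weight contracting* channels, whose adjoints never increase Pauli weight. There the cost rises to $\mathcal O(n^{2k}\log n/\epsilon^2)$, and the hidden constant depends on the conditioning of an unknown matrix of dimension $\Theta(n^k)$.

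This suggests a question. *If a weight contracting channel rarely disturbs any single qubit, must it nearly preserve every $k$-local observable?* Estimating the terms one at a time does not answer it, because the sum of the absolute Pauli coefficients can exceed the operator norm by a factor of order $n^{(k-1)/2}$. Nor is the channel close to the identity, since it may damage a constant fraction of the qubits in every run.

In this work, we answer the question affirmatively. Our main technical result is that a state whose single-qubit marginals are all close to those of a pure product state is close to that product state on every bounded $k$-local observable, however entangled it is. The bound is independent of $n$ and has the optimal dependence on the error rate. It leads to an algorithm that recovers information from weak weight contracting noise with a number of samples independent of $n$. Two lower bounds show that neither the adaptivity of this algorithm nor the weight contraction can be dropped.

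Section II fixes notation. Section III states the main theorem and the algorithm, and Sec. IV gives the sample complexity. Section V treats general channels. We compare with earlier work in Sec. VI and conclude in Sec. VII. The longer proofs are in the appendices.

## II. Preliminaries

### A. Quantum channels and observables

The weight $|P|$ of an $n$-qubit Pauli operator is its number of non-identity factors. For $k\ge1$, let $\mathcal L_k$ be the real span of the Pauli operators of weight at most $k$. Its elements are the *$k$-local observables*. We impose no geometry and no bound on the number of terms acting on a qubit. For operators, $\|\cdot\|$ is the operator norm.

A channel $\mathcal E$ is *weight contracting* if $\mathcal E^\dagger(\mathcal L_k)\subseteq\mathcal L_k$ for every $k$. Examples are Pauli channels, product channels and qubit permutations, together with their mixtures and compositions. Another example is the coupling of each qubit to its own bath, with the baths in an arbitrary entangled state.

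Let $\mathcal S$ be the set of the $6^n$ products $|s\rangle=\bigotimes_i|s_i\rangle$ of Pauli eigenstates, and write $A(s)=\langle s|A|s\rangle$. The *single-qubit error rate* of $\mathcal E$ is

$$
\eta(\mathcal E)=\max_{s\in\mathcal S}\max_i\Big(1-\operatorname{tr}\big[\,|s_i\rangle\langle s_i|\;\mathcal E(|s\rangle\langle s|)\big]\Big).
$$

It involves only product inputs. Its worst-case counterpart is $\Delta(\mathcal E)=\max_{|P|=1}\|\mathcal E^\dagger(P)-P\|$, which satisfies $\eta(\mathcal E)\le\Delta(\mathcal E)/2$.

### B. Classical shadow tomography

We need a classical shadow that can be prepared again as a physical state. Let $T_k$ be the Chebyshev polynomial of degree $k$, and put $\Gamma=T_k(3)\le6^k$.

**Lemma 1.** *From one copy of a state $\rho$, measured in a random Pauli basis, one can generate $\omega\in\{\pm\Gamma\}$ and $s\in\mathcal S$ such that*

$$
\mathbb E[\omega A(s)]=\operatorname{tr}(A\rho)\quad\text{for all }A\in\mathcal L_k .
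$$

*In particular, $\|A\|\le\Gamma\max_{s\in\mathcal S}|A(s)|$ for $A\in\mathcal L_k$.*

We call $(\omega,s)$ a *signed shadow* of $\rho$. The construction, given in Appendix A, combines Pauli shadows [3] with Richardson extrapolation [5]. Norm comparisons of this kind are well known; see, e.g., Ref. [4].

## III. Algorithm for information recovery

We are given access to an unknown weight contracting channel $\mathcal E$, copies of $\mathcal E(\sigma)$, and a known $O\in\mathcal L_k$ with $\|O\|\le1$. The task is to estimate $\operatorname{tr}(O\sigma)$ within $\epsilon$. As in Ref. [2], preparation and measurement are ideal. The algorithm rests on the following theorem.

**Theorem 2 (Rigidity of product states).** *There are constants $K_k=\exp(\mathcal O(k^2\log 2k))$ with the following property. Let $|\psi\rangle=\bigotimes_i|\psi_i\rangle$, and let $\rho$ be any $n$-qubit state whose marginals satisfy $\langle\psi_i|\rho_i|\psi_i\rangle\ge1-\eta$ for all $i$. Then*

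$$
\big|\operatorname{tr}(O\rho)-\langle\psi|O|\psi\rangle\big|\le K_k\sqrt\eta\,\|O\|\quad\text{for all }O\in\mathcal L_k .
$$

The proof is in Appendix B. We couple the outcomes of measuring $\rho$ to a string of independent random variables, so that each coordinate moves little on average. The difficulty is that the coordinates which move may depend on the whole string. We show that even an adversary who sees the string cannot use this freedom to bias a bounded polynomial of low degree.

For a weight contracting channel, control on product inputs extends to all inputs. Write $\mathcal D=\mathrm{id}-\mathcal E^\dagger$ and

$$
\gamma=\Gamma K_k\sqrt{\eta(\mathcal E)} .
$$

**Corollary 3.** *If $\mathcal E$ is weight contracting, then for all $A\in\mathcal L_k$,*

$$
\|\mathcal DA\|\le\gamma\|A\|,\qquad \max_s|(\mathcal DA)(s)|\le\gamma\max_s|A(s)| .
$$

*If $\gamma<1$, then $\mathcal E^\dagger$ is invertible on $\mathcal L_k$, and the inverse has norm at most $1/(1-\gamma)$.*

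**Proof.** Theorem 2 with $\rho=\mathcal E(|s\rangle\langle s|)$ gives $|(\mathcal DA)(s)|\le K_k\sqrt{\eta(\mathcal E)}\,\|A\|$. Apply Lemma 1 to $\mathcal DA\in\mathcal L_k$ for the first inequality, and to $A$ for the second. The inverse is $\sum_{j\ge0}\mathcal D^j$. ∎

The square root is optimal. A rotation of one qubit by a small angle $\theta$ has error rate $\Theta(\theta^2)$ and changes a Pauli observable by $\Theta(\theta)$.

The corollary justifies a truncated Neumann series, a tool brought to error mitigation in Ref. [6]:

$$
O-\mathcal D^JO=\sum_{j=1}^J(-1)^{j-1}\binom Jj(\mathcal E^\dagger)^j(O). \tag{1}
$$

Every observable on the right belongs to $\mathcal L_k$. We may therefore replace the state by a signed shadow between consecutive uses of the channel.

> **Algorithm 1. Information recovery from weight contracting noise**
>
> **Input:** access to $\mathcal E$, copies of $\mathcal E(\sigma)$, an observable $O\in\mathcal L_k$, and integers $J,N$.
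>
> **Output:** an estimate of $\operatorname{tr}(O\sigma)$.
>
> 1. Take a signed shadow $(\omega_1,s_1)$ of $\mathcal E(\sigma)$.
> 2. For $j=2,\dots,J$, send $|s_{j-1}\rangle$ through $\mathcal E$ and take a signed shadow $(\omega_j,s_j)$ of the output.
> 3. Compute $X=\sum_{j=1}^J(-1)^{j-1}\binom Jj\,\omega_1\cdots\omega_j\,O(s_j)$.
> 4. Repeat steps 1–3 independently $N$ times and return the average of $X$.

The algorithm needs only product Pauli eigenstates and Pauli measurements, as in Ref. [2]. It uses no quantum memory and never estimates a transfer matrix.

## IV. Analysis of sample complexity

**Theorem 4.** *For every $k$ and $\nu\in(0,1]$ there is an $\eta_0>0$, independent of $n$, such that the following holds for all weight contracting channels with $\eta(\mathcal E)\le\eta_0$. For every state $\sigma$, every $O\in\mathcal L_k$ with $\|O\|\le1$ and all $\epsilon,\delta\in(0,1)$, Algorithm 1 estimates $\operatorname{tr}(O\sigma)$ within $\epsilon$, with probability at least $1-\delta$, using*

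$$
\mathcal O\!\left(64^k\,\epsilon^{-2-\nu}\log(2/\delta)\right)
$$

*channel uses and copies of $\mathcal E(\sigma)$ in total.*

The proof is in Appendix C. For fixed $k$, the classical work per sample is linear in $n$ plus the number of terms of $O$. The dependence on $\epsilon$ is optimal up to $\nu$, because $\Omega(\epsilon^{-2})$ copies are needed even without noise.

The algorithms of Ref. [2] *calibrate in advance*: they finish using the channel before receiving any copy of $\mathcal E(\sigma)$. The next result determines the cost of this restriction.

**Theorem 5.** *Fix $k$ and $\eta>0$ with $\eta\le1/4$ and $\Gamma K_k\sqrt\eta\le1/4$. Let $n\ge2k$ and $0<\epsilon\le\eta/4$. Consider protocols that calibrate in advance and solve the recovery task with probability at least $2/3$ for all weight contracting channels with $\eta(\mathcal E)\le\eta$. The least number of channel uses is*

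$$
\Theta(n^k/\epsilon^2).
$$

*The upper bound uses uniformly random product inputs and $\mathcal O(\epsilon^{-2})$ copies of the noisy state. The lower bound allows adaptivity, entanglement, quantum memory and unlimited copies, and holds for $O=Z_1\cdots Z_k$.*

The proof is in Appendix D. Thus, at fixed accuracy, choosing the probes from measurements of the noisy state reduces the cost from $\Theta(n^k)$ to a constant.

## V. Extensions in channel types

Theorem 2 makes no mention of weight contraction, so one may hope that Corollary 3 extends to all channels once $\eta$ is replaced by the worst-case error $\Delta$. This is true exactly up to locality two.

**Theorem 6.**

1. *There is an absolute constant $C$ such that $\|\mathcal E^\dagger(O)-O\|\le C\sqrt{\Delta(\mathcal E)}\,\|O\|$ for every channel $\mathcal E$ and every $O\in\mathcal L_2$.*
2. *For every $\kappa>0$ there are a channel $\mathcal E$ with $\Delta(\mathcal E)\le\kappa$, an observable $O\in\mathcal L_3$ with $\|O\|\le1$, and states $\sigma_0,\sigma_1$ such that*

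$$
\operatorname{tr}[O(\sigma_1-\sigma_0)]\ge\tfrac14,\qquad\|\mathcal E(\sigma_1)-\mathcal E(\sigma_0)\|_1\le\kappa .
$$

The proof is in Appendix E. In the second case, recovery within $1/10$ needs $\Omega(1/\kappa)$ copies even if the channel is known. Hence no positive single-qubit error rate makes Theorem 4 valid for general channels when $k\ge3$.

## VI. Comparison with prior work

*Comparison with information recovery.* To our knowledge, the best previous bound for weight contracting channels is $\mathcal O(n^{2k}\log n/\epsilon^2)$, from Proposition 5 of Ref. [2]. That result also covers strong noise, provided the observable has bounded degree and the transfer matrix is well conditioned. Ours concerns weak noise. In that regime it removes both provisos, finds the optimal cost of advance calibration, and eliminates the dependence on $n$ by adaptive probing. The prediction guarantees of Ref. [4] are averages over input states, whereas ours hold for each state.

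*Comparison with Neumann series mitigation.* Identity (1) is the one used by Wang, Chen and Wang [6]. Their convergence rate is the distance from the identity of the full Pauli transfer matrix. For independent depolarising noise of fixed strength, this distance tends to one exponentially in $n$. Corollary 3 supplies a rate that does not depend on $n$.

*Comparison with transport inequalities.* The quantum Wasserstein distance [7] controls observables through their single-site Lipschitz constants. The sum of these constants can be of order $\sqrt n\,\|O\|$ already for $k=2$, so it does not yield Theorem 2. Our coordinate-by-coordinate coupling follows Marton and Talagrand [8].

*Comparison with results on bounded polynomials.* Bounded polynomials of low degree have small fractional block sensitivity [9, 10], which has recently led to a dimension-free switching lemma [11]. That bound concerns perturbations which are sparse conditionally on the input. Our Lemma S2 needs sparsity only on average over the input.

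Theorem 2 also contains, with a worse constant, the theorem of Dinur et al. [12] that a bounded polynomial has an influential variable. Indeed, let $f$ have mean zero, degree $k$ and $|f|\le1$. Comparing the states with amplitudes proportional to $1\pm f/\|f\|_2$ with $|+\rangle^{\otimes n}$ gives $\max_i\operatorname{Inf}_i(f)\ge2\operatorname{Var}(f)^2/K_k^2$. The recent proof of the Aaronson–Ambainis conjecture [13] gives an influence bound polynomial in $1/k$. Theorem 2 goes in another direction, since it covers states whose overlap with the product state is exponentially small.

*Comparison with query complexity.* The use of Grothendieck's inequality in Theorem 6 parallels the treatment of quadratic polynomials in Ref. [14]. The gradual cut-off in Fourier degree in our counterexample is borrowed from the adversary constructions of Belovs–Rosmanis and Ambainis–Belovs [15].

## VII. Concluding remarks

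We have shown that single-qubit error rates control all $k$-local observables under weight contracting noise. Below a constant error rate, this makes the sample complexity of information recovery independent of the system size.

Our constants are far from practical, and the error rate that we prove tolerable decreases quickly with $k$. We do not know whether $K_k$ can be polynomial in $k$, which would strengthen the Aaronson–Ambainis theorem. We also leave open whether the loss $\nu$ in Theorem 4 is necessary.

## Appendix A: Proof of Lemma 1

Let $u_l=\frac13\cos(l\pi/k)$ for $0\le l\le k$. Let $c_l$ be the Lagrange coefficients for evaluation at $1$, so that $\sum_lc_lu_l^h=1$ for $0\le h\le k$. The sign of $c_l$ is $(-1)^l=T_k(3u_l)$, whence $\sum_l|c_l|=T_k(3)=\Gamma$.

Measure each qubit in a uniformly random Pauli basis. Choose $l$ with probability $|c_l|/\Gamma$, and flip each outcome independently with probability $(1-3u_l)/2$. Let $s$ be the resulting product eigenstate, and put $\omega=\Gamma\operatorname{sgn}c_l$.

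For a Pauli operator $P$ we have $\mathbb E[P(s)\mid l]=u_l^{|P|}\operatorname{tr}(P\rho)$. Averaging over $l$ proves the identity. Maximising over $\rho$ proves the norm bound. ∎

## Appendix B: Proof of Theorem 2

We use two standard tools.

* **Polynomial inequalities** [16]. Let $p$ be a real polynomial of degree at most $k$ with $|p|\le1$ on $[-1,1]$. Then $|p(t)|\le(2|t|)^k$ for $|t|\ge1$ (Chebyshev), and $|p'|\le k^2$ on $[-1,1]$ (Markov). Its coefficients are at most $3^k$ in modulus, since $|p|\le(1+\sqrt2)^k$ on the unit disc (Bernstein).
* **Hypercontractivity** [17, Ch. 10]. On a finite product space, let $\mathsf T_t$ be the operator that keeps each coordinate with probability $t$ and otherwise resamples it. Suppose every value of every coordinate has probability at least $\lambda$. If $q>2$ and $0\le t\le(q-1)^{-1/2}\lambda^{1/2-1/q}$, then $\|\mathsf T_tF\|_2\le\|F\|_{q/(q-1)}$.

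For a real multilinear polynomial $g$ and $B\subseteq[n]$, put

$$
\|g\|_B=\max\{|g(v)|:v\in[-1,1]^n,\ \operatorname{supp}v\subseteq B\},\qquad\|g\|=\|g\|_{[n]} .
$$

If $g$ has degree at most $k$, restriction to lines through the origin shows that its homogeneous parts have norm at most $3^k\|g\|$. Call a random set $B$ *$\delta$-sparse* if $\Pr(i\in B)\le\delta$ for every $i$.

The first lemma is the fractional block sensitivity bound. We include the argument of Anshu, Ben-David and Kundu [9] in the form we need.

**Lemma S1.** *If $g$ is multilinear of degree at most $k$, $g(0)=0$ and $B$ is $\delta$-sparse, then $\mathbb E\|g\|_B\le28k^2\delta\|g\|$.*

**Proof.** Let $V_1,\dots,V_r\in\{0,\pm1\}^n$, with each coordinate nonzero in at most $m\ge1$ of them. Put $d=\lceil\frac\pi2\sqrt m\rceil$ and

$$
\varphi(u)=\tfrac12\big[1-T_d\big(1-(1-\cos\tfrac\pi d)u\big)\big].
$$

Then $\varphi(0)=0$, $\varphi(1)=1$ and $0\le\varphi\le1$ on $[0,m]$. For $e\in\{0,1\}^r$, define $x(e)\in[-1,1]^n$ by

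$$
x_i(e)=\varphi\Big(\sum_{t:V_{t,i}=1}e_t\Big)-\varphi\Big(\sum_{t:V_{t,i}=-1}e_t\Big).
$$

Let $p(u)=\mathbb E\,g(x(e))$ for independent bits $e_t$ of mean $u$. This polynomial has degree at most $kd$, is bounded by $\|g\|$ on $[0,1]$, and has $p'(0)=\sum_tg(V_t)$. Markov's inequality gives $|\sum_tg(V_t)|\le2k^2d^2\|g\|\le14k^2m\|g\|$. Treating positive and negative terms separately gives $\sum_t|g(V_t)|\le28k^2m\|g\|$.

Now let the $V_t$ attain $\|g\|_{B_t}$ for independent copies $B_t$ of $B$. Divide by $r$ and apply the law of large numbers. ∎

In the next lemma the polynomial is random, and the set may depend on it arbitrarily. Put $t_0=1/(6k)$ and $a=1-1/(4k)$.

**Lemma S2.** *There are constants $1=A_0\le A_1\le\dots\le A_k=\exp(\mathcal O(k^2\log2k))$ with the following property. Let $1\le j\le k$, and let $\xi$ be a finite vector of independent signs with $|\mathbb E\xi_l|\le(k-j)t_0$. Let $P_\xi(v)$ be multilinear and homogeneous of degree $j$ in $v$, with coefficients that are polynomials of degree at most $k$ in $\xi$. Then, for every $\delta$-sparse $B$ jointly distributed with $\xi$,*

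$$
\mathbb E\|P_\xi\|_B\le A_j\,\delta^a\,\mathbb E\|P_\xi\| .
$$

**Proof.** We use induction on $j$. Fix $P$ and the law of $\xi$. Let $M$ be the supremum of $\delta^{-a}\mathbb E\|P_\xi\|_B$ over all $\delta\in(0,1]$ and all couplings of $\xi$ with a $\delta$-sparse set. It is finite, because $\mathbb E\|P_\xi\|_B\le n\delta\max_\xi\|P_\xi\|$.

Fix one such coupling and write $\Omega=(\xi,B)$. Choose $V=V(\Omega)\in[-1,1]^n$, supported on $B$, with $|P_\xi(V)|=\|P_\xi\|_B$.

*Step 1: weakening the dependence.* Obtain $\zeta$ from $\xi$ by keeping each coordinate independently with probability $t$, and resampling it otherwise. Then $\mathbb E[\operatorname{sgn}(P_\xi(V))\,P_\zeta(V)]$ is a polynomial in $t$ of degree at most $k$, whose value at $1$ is $\mathbb E\|P_\xi\|_B$. By Chebyshev's inequality we can fix $t\in[0,t_0]$ with

$$
\mathbb E\|P_\xi\|_B\le L\,\mathbb E|P_\zeta(V)|,\qquad L=(24k)^k. \tag{B1}
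$$

The vector $\zeta$ has the same law as $\xi$. Hence $H(\Omega)=\mathbb E[\|P_\zeta\|_B\mid\Omega]$ satisfies $\mathbb EH\le M\delta^a$. Conditionally on $\Omega$, the signs $\zeta_l$ are independent, with means at most $(k-j+1)t_0$ in modulus.

*Step 2: the cost of deleting coordinates.* With $\circ$ denoting the entrywise product, expand

$$
P_\zeta(V-V\circ v)=P_\zeta(V)+\sum_{h=1}^{j-1}Q^h_\zeta(v)+(-1)^jP_\zeta(V\circ v), \tag{B2}
$$

where $Q^h_\zeta$ is homogeneous of degree $h$. The left side is bounded by $2^j\|P_\zeta\|_B$ on the cube, so $\|Q_\zeta^h\|\le6^k\|P_\zeta\|_B$.

Put $D=k6^kA_{j-1}$ and $\theta=(6LD)^{-1/a}$. Condition on $\Omega$, and let $R$ be any random set coupled with $\zeta$, with $\delta'=\max_i\Pr(i\in R\mid\Omega)$. The induction hypothesis gives

$$
\mathbb E\Big[\sum_h|Q^h_\zeta(1_R)|\;\Big|\;\Omega\Big]\le DH\,\delta'^a\le DH\theta^a(1+\delta'/\theta).
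$$

For $j=1$ the sum is empty, so no hypothesis is needed.

The couplings of $\zeta$ with $R$ form a polytope, and $\delta'$ is the maximum of $\sum_iw_i\Pr(i\in R\mid\Omega)$ over probability vectors $w$. By the minimax theorem, a single $w=w(\Omega)$ works for all couplings. Set $\pi_i=H(\Omega)w_i(\Omega)$, so that $\sum_i\pi_i=H$. Averaging over $\Omega$, every random set $R$ satisfies

$$
\mathbb E\sum_h|Q^h_\zeta(1_R)|\le D\theta^a\Big(\mathbb EH+\theta^{-1}\sum_i\mathbb E[\pi_i1_{i\in R}]\Big). \tag{B3}
$$

*Step 3: choosing what to delete.* For $u\ge0$, let $E_{i,u}$ be the event $\{i\in B,\ \pi_i\ge u\}$, and let $F_i(u,\zeta)=\Pr(E_{i,u}\mid\zeta)$. Put $\tau=\delta^a/\theta$ and

$$
R=\{i\in B:F_i(\pi_i,\zeta)>\tau\}.
$$

A coordinate is therefore kept only when its deletion cost is unusually high, given $\zeta$.

Fix $\zeta$, and let $u_0$ be the least of the finitely many values of $\pi_i$ for which $F_i(u_0,\zeta)\le\tau$. Then $i\in B\setminus R$ implies $E_{i,u_0}$. If there is no such value, $i\in B\setminus R$ is impossible. In both cases,

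$$
\Pr(i\in B\setminus R\mid\zeta)\le\tau. \tag{B4}
$$

Next, resampling is reversible, and $\zeta$ is independent of $B$ given $\xi$. So $F_i(u,\cdot)=\mathsf T_tF$, where $F(\xi)=\Pr(E_{i,u}\mid\xi)\in[0,1]$. Hypercontractivity applies with $q=8k$ and $\lambda=1/4$, and gives

$$
\mathbb E\,F_i(u,\zeta)^2\le\Pr(E_{i,u})^{1+a}\le\delta^a\Pr(E_{i,u}).
$$

Since $F_i$ is non-increasing in $u$,

$$
\Pr(i\in R,\ \pi_i\ge u)\le\Pr\big(E_{i,u},\ F_i(u,\zeta)>\tau\big)\le\tau^{-1}\mathbb E\,F_i(u,\zeta)^2\le\theta\Pr(E_{i,u}).
$$

Taking $u=0$, and separately integrating over $u$, we obtain

$$
\Pr(i\in R)\le\theta\delta,\qquad\mathbb E[\pi_i1_{i\in R}]\le\theta\,\mathbb E\pi_i. \tag{B5}
$$

*Step 4: closing the estimate.* Equation (B2) with $v=1_R$ gives

$$
|P_\zeta(V)|\le\|P_\zeta\|_{B\setminus R}+\sum_h|Q^h_\zeta(1_R)|+\|P_\zeta\|_R .
$$

We bound the three expectations in turn.

* By (B4) and Lemma S1, applied conditionally on $\zeta$, the first is at most $28k^2\tau\,\mathbb E\|P_\xi\|$.
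* By (B3) and (B5), the second is at most $2D\theta^aM\delta^a$.
* By (B5) and the definition of $M$, the third is at most $M(\theta\delta)^a$.

Insert these bounds in (B1), divide by $\delta^a$ and take the supremum:

$$
M\le28k^2L\theta^{-1}\,\mathbb E\|P_\xi\|+3LD\theta^aM .
$$

The last term equals $M/2$. The lemma therefore holds with $A_j=56k^2L(6Lk6^kA_{j-1})^{1/a}$. This recursion reads $\log A_j\le a^{-1}\log A_{j-1}+\mathcal O(k\log2k)$. Since $a^{-k}\le4/3$, the bound on $A_k$ follows. ∎

We now pass from sparse perturbations to perturbations that are small in mean square.

**Lemma S3.** *Let $f$ be multilinear of degree at most $k$. Let the coordinates of $y\in[-1,1]^n$ be affine functions of finitely many independent uniform signs $\xi$. If $x\in[-1,1]^n$ is any jointly distributed point with $\mathbb E(x_i-y_i)^2\le\eta$ for all $i$, then*

$$
\mathbb E|f(x)-f(y)|\le48k^3\,24^kA_k\sqrt\eta\,\|f\| .
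$$

**Proof.** Assume $\|f\|=1$. Write $f(y+v)-f(y)=\sum_{j=1}^kP^j_\xi(v)$ in homogeneous parts. The left side is bounded by $2\cdot4^k$ for $v$ in the cube, so $\|P^j_\xi\|\le2\cdot12^k$.

Let $\operatorname{osc}(B)$ be the maximum of $|f(z)-f(y)|$ over points $z$ of the cube that agree with $y$ outside $B$. Then $\operatorname{osc}(B)\le\sum_j2^j\|P^j_\xi\|_B$. Since $a\ge3/4$, Lemma S2 gives, for $\delta$-sparse $B$ with $\delta\le1$,

$$
\mathbb E\operatorname{osc}(B)\le2k\,24^kA_k\,\delta^{3/4}. \tag{B6}
$$

Any multilinear $g$ of degree at most $k$ satisfies $\sum_i|\partial_ig|\le2k^2\|g\|$ on the cube. Indeed, the sum is convex in each coordinate, so it is largest at a vertex $z$. There we group the indices by the sign of $z_i\partial_ig(z)$, scale one group at a time, and apply Markov's inequality.

For $l\ge-1$, let $B_l=\{i:|x_i-y_i|>2^{-l}\}$, which is $\min(1,4^l\eta)$-sparse. Let $x^l$ agree with $x$ on $B_l$ and with $y$ elsewhere. Then $x^{-1}=y$, $x^l\to x$ and $\|x^l-x^{l-1}\|_\infty\le2^{1-l}$. Apply the gradient bound to $f-f(y)$, with the coordinates outside $B_l$ fixed:

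$$
|f(x^l)-f(x^{l-1})|\le4k^2\,2^{-l}\operatorname{osc}(B_l).
$$

The claim follows from (B6) and $\sum_{l\ge0}2^{-l}\min(1,4^l\eta)^{3/4}\le6\sqrt\eta$. ∎

**Proof of Theorem 2.** After local rotations, we may take $|\psi\rangle=|0^n\rangle$. For $b\in\{X,Y,Z\}^n$ define

$$
f_b(v)=\operatorname{tr}\Big[O\bigotimes_i\frac{I+6v_ib_i}2\Big].
$$

This polynomial is multilinear of degree at most $k$. It is bounded by $\|O\|$ on $[-\frac16,\frac16]^n$, so $\|f_b\|\le12^k\|O\|$.

Measure $\rho$ in the basis $b$, with outcomes $o_i=\pm1$. Put $x_i=r_io_i$, where the $r_i$ are independent and uniform on $[0,1]$. For uniformly random $b$, a Pauli term $P$ matches $b$ with probability $3^{-|P|}$, and the $r_i$ contribute a factor $2^{-|P|}$. Hence

$$
\operatorname{tr}(O\rho)=\mathbb E_b\,\mathbb E\,f_b(x). \tag{B7}
$$

Fix $b$ and define $y$ as follows.

* If $b_i=Z$, put $y_i=r_i$. Then $\mathbb E(x_i-y_i)^2\le4\Pr(o_i=-1)\le4\eta$.
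* Otherwise, let $m_i=\mathbb E[o_i\mid o_1,\dots,o_{i-1}]$ and put $y_i=x_i-m_i(1-r_i)$.

In the second case, condition on all $(o_j,r_j)$ with $j<i$. With probability $(1+m_i)/2$ the variable $y_i$ is uniform on $[-m_i,1]$, and otherwise it is uniform on $[-1,-m_i]$. So it is uniform on $[-1,1]$. If the conditional state of qubit $i$ has weight $p_i$ on $|1\rangle$, its Bloch vector gives $m_i^2\le1-(1-2p_i)^2\le4p_i$. As $\mathbb Ep_i\le\eta$, we again have $\mathbb E(x_i-y_i)^2\le4\eta$.

The $y_i$ are therefore independent, with laws that do not depend on $\rho$. For the state $|0^n\rangle$ we have $x=y$, so (B7) gives $\langle0^n|O|0^n\rangle=\mathbb E_b\mathbb E f_b(y)$.

Each $y_i$ is an affine function of its binary digits, which are independent and uniform. Truncate the expansions, apply Lemma S3, and let the number of digits tend to infinity. This proves the theorem with $K_k=96k^3\,288^kA_k$. ∎

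## Appendix C: Proof of Theorem 4

Choose $\eta_0$ so that $\Gamma K_k\sqrt{\eta_0}=8^{-2k/\nu}$, and put

$$
J=\left\lceil\frac{\nu\log(2/\epsilon)}{2k\log8}\right\rceil .
$$

For $A\in\mathcal L_k$ and $j\ge2$, Lemma 1 shows that the mean of $\omega_jA(s_j)$, given the earlier shadows, is $(\mathcal E^\dagger A)(s_{j-1})$. Since $\mathcal E^\dagger A\in\mathcal L_k$, we can iterate to obtain

$$
\mathbb E[\omega_1\cdots\omega_jO(s_j)]=\operatorname{tr}[\sigma(\mathcal E^\dagger)^j(O)].
$$

By (1) and Corollary 3, $|\mathbb EX-\operatorname{tr}(O\sigma)|\le\gamma^J\le\epsilon/2$.

Also $|X|\le(1+\Gamma)^J\le7^{kJ}$. By Hoeffding's inequality, $N=\lceil8\cdot49^{kJ}\epsilon^{-2}\log(2/\delta)\rceil$ repetitions suffice. They consume $NJ$ samples in total, and

$$
J\,49^{kJ}\le2\cdot64^{kJ}\le2\cdot64^k(2/\epsilon)^\nu .
$$

This gives the stated bound. ∎

## Appendix D: Optimal cost of calibration

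We prove the two halves of Theorem 5 separately.

**Upper bound.** Let $d=\sum_{h\le k}\binom nh3^h$. In batch $l$, draw $N_l$ uniform inputs $s_t\in\mathcal S$ and take signed shadows $(\omega_t,s'_t)$ of the outputs. Define

$$
\widehat{\mathcal M}_l(A)=\frac1{N_l}\sum_t\omega_tA(s_t')\sum_{|P|\le k}3^{|P|}P(s_t)\,P .
$$

As in Refs. [2, 4], the relation $\mathbb E_s[P(s)Q(s)]=3^{-|P|}\delta_{PQ}$ shows that $\widehat{\mathcal M}_l$ is an unbiased estimator of $\mathcal E^\dagger$ on $\mathcal L_k$. It also shows that $\sum_{|P|\le k}3^{|P|}P(s_t)P(s)$ has second moment $d$ for each fixed $s$.

For a random observable $A\in\mathcal L_k$, put $[A]=\max_s(\mathbb EA(s)^2)^{1/2}$. If $A$ is independent of batch $l$, bounding the variance by the second moment gives

$$
[(\widehat{\mathcal M}_l-\mathcal E^\dagger)A]\le\Gamma\sqrt{d/N_l}\,[A]. \tag{D1}
$$

By Corollary 3 and the Hahn–Banach theorem, $(\mathcal DA)(s)=\sum_{s'}\mu_s(s')A(s')$ for fixed coefficients with $\sum_{s'}|\mu_s(s')|\le\gamma\le1/4$. Minkowski's inequality then gives

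$$
[\mathcal DA]\le[A]/4. \tag{D2}
$$

Let $W\in\mathcal L_k$ solve $\mathcal E^\dagger W=O$. Then $\|W\|\le4/3$ and $\|W-O\|\le1/3$. Take $N_l=64\cdot4^l\Gamma^2d$ and iterate

$$
W_0=O,\qquad W_l=O+W_{l-1}-\widehat{\mathcal M}_lW_{l-1}.
$$

The error obeys

$$
W_l-W=\mathcal D(W_{l-1}-W)-(\widehat{\mathcal M}_l-\mathcal E^\dagger)W_{l-1}.
$$

By (D1), (D2) and induction, $[W_l-W]\le2^{-l-1}$ and $[W_l]\le2$.

Finally, average $\omega W_l(s)$ over $N'$ signed shadows of $\mathcal E(\sigma)$. Since $\operatorname{tr}[W\mathcal E(\sigma)]=\operatorname{tr}(O\sigma)$, the root-mean-square error is at most $\Gamma2^{-l-1}+2\Gamma/\sqrt{N'}$. Choose the least $l$ with $2^l\ge2\Gamma/\epsilon$, and $N'=\lceil64\Gamma^2/\epsilon^2\rceil$. The root-mean-square error is then at most $\epsilon/2$, so the success probability is at least $3/4$. The number of channel uses is $\mathcal O(\Gamma^4d/\epsilon^2)=\mathcal O(n^k/\epsilon^2)$.

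**Lower bound.** Put $m=n-k$, $O=Z_1\cdots Z_k$ and $\beta=2\epsilon(1-\eta)/\eta\le1/2$. On $\{\pm1\}^m$ define

$$
e(x)=\binom mk^{-1}\sum_{|S|=k}\prod_{i\in S}x_i .
$$

For $z\in\{\pm1\}^m$ and $b\in\{0,\pm1\}$, let the channel $\mathcal K_{z,b}$ act as follows. It discards the first $k$ qubits and measures the others in the computational basis, with outcome $x$. It then draws a sign $c$ of mean $b\beta e(x\circ z)$, and outputs $2^{-k}(I+cO)\otimes|x\rangle\langle x|$.

For a subset $S$ of the last $m$ qubits, the adjoint fixes $Z_S$ and sends $OZ_S$ to $b\beta e(Z\circ z)Z_S$. It annihilates all other Pauli operators. Hence

$$
\mathcal E_{z,b}=(1-\eta)\,\mathrm{id}+\eta\,\mathcal K_{z,b}
$$

is weight contracting, with error rate at most $\eta$.

Let $\sigma_{z,b}=2^{-k}(I-2b\epsilon O)\otimes|z\rangle\langle z|$. Then

$$
\operatorname{tr}(O\sigma_{z,b})=-2b\epsilon,\qquad\mathcal E_{z,b}(\sigma_{z,b})=2^{-k}I\otimes|z\rangle\langle z| .
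$$

A successful protocol must determine $b=\pm1$, while the noisy copies reveal only $z$.

Strengthen the protocol by telling it, after each of its $N$ uses, whether $\mathcal K_{z,b}$ acted and, if so, the pair $(x,c)$. Given this classical record, the state of its memory does not depend on $(z,b)$. The law $\mathbb P_{z,b}$ of the record therefore depends on $(z,b)$ only through the conditional laws of the signs $c$. In particular, $\mathbb P_0=\mathbb P_{z,0}$ does not depend on $z$.

The relative entropy of a uniform sign with respect to a sign of mean $u$ is $-\frac12\ln(1-u^2)\le u^2$ for $|u|\le1/2$. Also $\mathbb E_z\,e(x\circ z)^2=\binom mk^{-1}$ for uniform $z$ and every $x$. By the chain rule, $D(\mathbb P_0\|\mathbb P_{z,b})$ is the same for $b=\pm1$, and

$$
\mathbb E_z\,D(\mathbb P_0\|\mathbb P_{z,b})\le N\eta\beta^2\binom mk^{-1}.
$$

Success with probability $2/3$ requires $\mathbb P_{z,1}$ and $\mathbb P_{z,-1}$ to be at total variation distance at least $1/3$ for every $z$. By Pinsker's inequality, the relative entropy is then at least $1/18$. Therefore

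$$
N\ge\frac{\eta}{72\,\epsilon^2}\binom{n-k}k .
$$

This completes the proof of Theorem 5. ∎

## Appendix E: Extension to other channels

**Proof of Theorem 6, part 1.** Write

$$
O=\alpha I+\sum_P\alpha_PP+\sum_{P,Q}A_{PQ}PQ,
$$

where $P,Q$ have weight one and the symmetric matrix $A$ vanishes on pairs from the same qubit. Evaluate $O$ on product states with Bloch coordinates $u_P/\sqrt3$, $|u_P|\le1$. Taking homogeneous parts and polarising shows that $\sum_P|\alpha_P|$ and $\max_{|u_P|,|v_Q|\le1}|\sum A_{PQ}u_Pv_Q|$ are $\mathcal O(\|O\|)$. The linear part therefore changes by $\mathcal O(\Delta\|O\|)$, where $\Delta=\Delta(\mathcal E)\le2$.

Let $U$ be a Stinespring isometry of $\mathcal E$, and put $R_P=PU-UP$. Then

$$
\|R_P\|^2=\|2I-P\mathcal E^\dagger(P)-\mathcal E^\dagger(P)P\|\le2\Delta .
$$

For any unit vector $\psi$,

$$
\langle\psi,(\mathcal E^\dagger(PQ)-PQ)\psi\rangle=\langle R_P\psi,QU\psi\rangle+\langle UP\psi,R_Q\psi\rangle .
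$$

Grothendieck's inequality states that replacing the products $u_Pv_Q$ by inner products of vectors of norm at most one increases the above maximum by at most an absolute factor. Applied to each of the two terms, it bounds the change in the quadratic part by $\mathcal O(\sqrt\Delta\,\|O\|)$. ∎

For part 2, let $m$ be large and odd, with indices $a,b,j\in\mathbb Z_m$. For $x,y,z\in\{\pm1\}^m$ and signs $s_{ab}$, put

$$
\phi_j(x,y)=\frac1{\sqrt m}\sum_{a+b=j}s_{ab}x_ay_b,\qquad h_j=\operatorname{sgn}\phi_j,\qquad f=\frac1m\sum_jz_j\phi_j .
$$

For random signs $s_{ab}$, Hoeffding's inequality gives $\Pr(|f|>3)\le2e^{-9m/2}$ at each of the $8^m$ points. We can therefore fix signs with $|f|\le3$ everywhere.

Identify the space $\mathcal H$ of $3m$ qubits with $L^2$ of the uniform distribution of $(x,y,z)$. The operators $Z_i$ multiply by the coordinates, and the constant function $\mathbf 1$ is $|+\rangle^{\otimes3m}$. Let $\mathcal F$ be $L^2$ of $(x,y,g)$, where $g\in\mathbb R^m$ is an independent standard Gaussian vector. On $\mathcal F$, let $\widetilde Z_i$ multiply by $x_a$, $y_b$ or $h_j(x,y)$, according as $Z_i$ multiplies by $x_a$, $y_b$ or $z_j$.

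**Lemma S4.** *For every integer $D$ and every $\kappa'>0$, and all large odd $m$, there is an isometry $W:\mathcal H\to\mathcal F$ with $W\mathbf 1=\mathbf 1$ such that*

$$
\|(WZ_i-\widetilde Z_iW)\psi\|\le\kappa'\|\psi\|
$$

*for all $i$ and all $\psi$ of Fourier degree at most $D$.*

**Proof.** The idea is to exchange $g_j$ with the nearly Gaussian variable $\phi_j$ by a beam splitter.

On polynomials in $\mathcal F$, taken multilinear in $x$ and $y$, let $p_a,q_b,c_j$ be the derivatives in $x_a,y_b,g_j$. Then $x_a=p_a+p_a^\dagger$, $y_b=q_b+q_b^\dagger$ and $g_j=c_j+c_j^\dagger$. Operators on different variables commute, and

$$
[p_a,p_a^\dagger]=1-2p_a^\dagger p_a,\qquad[q_b,q_b^\dagger]=1-2q_b^\dagger q_b,\qquad[c_j,c_j^\dagger]=1 .
$$

Define

$$
d_j=\frac1{\sqrt m}\sum_{a+b=j}s_{ab}p_aq_b,\qquad G=\sum_j(d_j^\dagger c_j-d_jc_j^\dagger).
$$

Define the *level* as the degree in $(x,y)$ plus twice the Hermite degree in $g$. The anti-Hermitian operator $G$ preserves each of the finite-dimensional levels. Hence $U_t=e^{tG}$ is unitary, and it fixes $\mathbf 1$.

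The following estimates are on a fixed level, uniformly in the indices. Write $A\approx B$ if $\|A-B\|\to0$ on each fixed level as $m\to\infty$. For a unit vector $\chi$, the sums $\sum_a\|p_a\chi\|^2$, $\sum_b\|q_b\chi\|^2$ and $\sum_j\|c_j\chi\|^2$ are at most its level. By Cauchy–Schwarz, the operators $c_j$ and $d_j$, and sums such as $\sum_j\pm q_{j-a}^\dagger c_j$ and $\sum_a\pm p_a^\dagger q_{j-a}$, have norm $\mathcal O(1)$. Consequently

$$
\phi_j\approx d_j+d_j^\dagger,\qquad[G,x_a]=\frac{[p_a^\dagger,p_a]}{\sqrt m}\sum_js_{a,j-a}\,q_{j-a}^\dagger c_j+\text{h.c.}\approx0,
$$

and likewise $[G,y_b]\approx0$.

We also have $[d_j,d_l^\dagger]=\delta_{jl}+\mathcal O(1/m)$. For $l=j$, the error is $-m^{-1}(\sum_ap_a^\dagger p_a+\sum_bq_b^\dagger q_b)$. For $l\ne j$, it is $m^{-1}\sum_a\pm[p_a,p_a^\dagger]\,q_{l-a}^\dagger q_{j-a}$ plus the analogous sum with $p$ and $q$ exchanged, and Cauchy–Schwarz applies again. Since $\sum_l\|c_l\chi\|=\mathcal O(\sqrt m)$, we obtain

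$$
[G,c_j]=d_j,\qquad[G,d_j]=\sum_l[d_l^\dagger,d_j]c_l\approx-c_j .
$$

Integrating gives $U_tc_jU_t^\dagger\approx c_j\cos t+d_j\sin t$. With $U=U_{\pi/2}$, it follows that

$$
Ux_a\approx x_aU,\qquad Uy_b\approx y_bU,\qquad U\,r(g_j)\approx r(\phi_j)\,U
$$

for every fixed polynomial $r$.

Choose $r$ close to $\operatorname{sgn}$ in Gaussian $L^4$. Each $\phi_j$ is a normalised sum of $m$ independent signs, so $\|h_j-r(\phi_j)\|_4$ tends to $\|\operatorname{sgn}g_j-r(g_j)\|_4$. On a fixed level, $\|\chi\|_4=\mathcal O(\|\chi\|_2)$ by Bonami's lemma [17, Ch. 9]. Hölder's inequality now gives $U\operatorname{sgn}(g_j)\approx h_jU$.

Finally, let $(\iota\psi)(x,y,g)=\psi(x,y,\operatorname{sgn}g)$ and $W=U\iota$. The part of $\iota\psi$ above level $\ell$ tends to zero as $\ell\to\infty$, uniformly in $m$ and in unit vectors $\psi$ of degree at most $D$. For monomials this holds because there are finitely many types up to relabelling. The tails of distinct monomials are orthogonal, since they differ in parity in some variable, so it holds in general. Choosing $\ell$ first and then $m$ proves the lemma. ∎

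**Proof of Theorem 6, part 2.** Let $\mathsf N$ be the Fourier degree operator on $\mathcal H$, and put $\vartheta=\frac\pi2\min(\mathsf N/D,1)$. Define an isometry $V:\mathcal H\to\mathcal H\oplus\mathcal F$ by

$$
V\psi=(\sin\vartheta)\psi\;\oplus\;W(\cos\vartheta)\psi .
$$

Each $Z_i$ is a sum of two contractions that change the degree by $\pm1$. Its commutators with $\sin\vartheta$ and $\cos\vartheta$ thus have norm at most $\pi/D$. The range of $\cos\vartheta$ has degree below $D$, so Lemma S4 gives

$$
\|VZ_i-(Z_i\oplus\widetilde Z_i)V\|\le\kappa'':=\kappa'+2\pi/D .
$$

Let the channel $\mathcal N$ apply $V$ and measure which summand holds the state. In the first case it outputs that state. In the second it measures $(x,y)$ and outputs $|x,y,h(x,y)\rangle$. Then $\mathcal N^\dagger(Z_i)=V^\dagger(Z_i\oplus\widetilde Z_i)V$, so

$$
\|\mathcal N^\dagger(Z_i)-Z_i\|\le\kappa''. \tag{E1}
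$$

Let $O=f(Z)/3$, let $\sigma_0$ be the pure state $\mathbf 1$, and let $\sigma_1$ be the uniform mixture of the states $|x,y,h(x,y)\rangle$. Then $\operatorname{tr}(O\sigma_0)=0$, whereas

$$
\operatorname{tr}(O\sigma_1)=\tfrac13\mathbb E|\phi_0|\longrightarrow\tfrac13\sqrt{2/\pi}>\tfrac14 .
$$

Since $W\mathbf 1=\mathbf 1$, we have $\mathcal N(\sigma_0)=\sigma_1$. In a computational basis state, $\mathsf N$ is binomial with parameters $(3m,\frac12)$, so $\|\mathcal N(\sigma_1)-\sigma_1\|_1\to0$ as $m\to\infty$.

It remains to protect the operators $X_i$ and $Y_i$. Take $r$ layers of $3m$ qubits. Let $C_l$ apply CNOT gates from each qubit of layer $l$ to its counterparts in all other layers. The channel $\mathcal E$ picks $l$ uniformly, applies $C_l$, applies $\mathcal N$ to layer $l$, and applies $C_l$ again.

A single-qubit Pauli operator $P$ outside layer $l$ is conjugated by $C_l$ either to itself or to $P$ times one $Z$ operator of layer $l$. By (E1), $\Delta(\mathcal E)\le\kappa''+2/r$.

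On the repetition code $|u\rangle\mapsto|u\rangle^{\otimes r}$, where $u$ ranges over the computational basis, $\mathcal E$ acts as $\mathcal N$. Encode $\sigma_0$ and $\sigma_1$, and place the diagonal observable $O$ on the first layer. This preserves both expectation values and the trace distance of the outputs. Taking $D$, $r$ and $1/\kappa'$ large, and then $m$ large, completes the proof. ∎
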